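# A FOUR-EIGENVALUE LAW FOR RANDOM EFFECTS SELECTION IN LINEAR MIXED MODELS WITH CONTINUOUS COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to constant factors, the smallest variance that guarantees reliable selection of a random effect. There are $m$ subjects with a fixed number $n\ge2$ of observations each. The candidates are a random intercept and a fixed number of random slopes, whose covariates have a bounded, light-tailed density that is bounded below near the origin. Let $\mu_j$ be the $j$th largest eigenvalue of the random-effects covariance matrix plus the error variance. For fixed parameters with positive error variance, the threshold is $m^{-1/2}$ times the geometric mean of $\mu_n,\ldots,\mu_{n+3}$, divided by an explicit logarithmic factor. In contrast, the moment estimator of Ahn, Zhang, and Lu (2012) is governed by $\mu_1$. A finite-sample form of the law covers vanishing error variance, where the rates $m^{-2}$, $m^{-1}$, $m^{-2/3}$, and $(m\log m)^{-1/2}$ occur. The lower bound holds for normal data with all other parameters known. A reweighted moment estimator attains it with all parameters unknown, provided that kurtoses are bounded and $\log(\mu_1/\mu_n)=o(m^{1/2})$. With a bounded number of important effects among $q$ candidates, the law holds with $m/\log q$ in place of $m$.

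*Key words and phrases:* Hard thresholding, linear mixed model, minimax lower bound, smallest singular value, variance component selection.

## 1. Introduction

Longitudinal studies often follow many subjects and measure each of them only a few times. Subjects may then differ in more ways than there are measurements, and these sources of variation may have very different sizes. For $m$ subjects with $n$ measurements each, the linear mixed model is

$$Y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i\qquad(i=1,\ldots,m),\tag{1.1}$$

where $X_i$ is $n\times p$ and $Z_i$ is $n\times q$. The random effects $\gamma_i$ have covariance matrix $\Sigma=[\sigma_{jk}]$, and the errors have covariance matrix $\sigma_\varepsilon^2I_n$. The $l$th random effect is important if $\sigma_{ll}>0$. We ask how large $\sigma_{ll}$ must be for this effect to be found in the presence of the others.

Selection methods include the penalized normal likelihood of Bondell, Krishna, and Ghosh (2010) and the distribution-free method of Peng and Lu (2012), which requires $n>q$. Ahn, Zhang, and Lu (2012) regressed products of residuals on products of covariates, and then thresholded or shrank the estimate. Their approach needs neither normality nor $n>q$, and their theory takes a threshold of larger order than $m^{-1/2}$. Hermann and Holzmann (2021) studied a related method for $n=1$. Chen, Wang, and Yu (2026) gave finite-sample guarantees in high dimensions, with a signal condition proportional to $m^{-1/2}$ times the largest eigenvalue of $\Sigma$, apart from logarithms. Li, Cai, and Li (2022) proved a worst-case lower bound of order $m^{-1/2}$ for estimating variance components, and Botosaru and Powell (2026) characterized when such moments are identified in short panels. To our knowledge, the best possible threshold at a given $\Sigma$ has not been determined when the other random effects cannot be projected out.

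We determine it for continuous covariates. Let $\lambda_1\ge\cdots\ge\lambda_q$ be the eigenvalues of $\Sigma$, put $\lambda_j=0$ for $j>q$, and let $\mu_j=\lambda_j+\sigma_\varepsilon^2$. Under Conditions (C1) and (C2) below, for fixed parameters with $\sigma_\varepsilon>0$ and large $m$, the threshold is

$$\frac{(\mu_n\,\mu_{n+1}\,\mu_{n+2}\,\mu_{n+3})^{1/4}}{\big[m\{1+\frac12\log(\mu_{n+3}/\mu_{n+4})\}\big]^{1/2}}\tag{1.2}$$

up to factors that do not depend on $\Sigma$ or $\sigma_\varepsilon$. Thus the $n-1$ largest components cost nothing, even though their directions are unknown. The next four enter through their geometric mean, one more enters through a logarithm, and the rest do not appear. The unweighted moment estimator has standard error at least of order $\mu_1m^{-1/2}$. This is within a bounded factor of (1.2) only when $\mu_1/\mu_{n+4}$ is bounded.

Several of our tools have a history. Iteratively weighted regression of residual products goes back to Anderson (1973) and Goldstein (1986). Halving a ridge term while maintaining a relative matrix approximation is used in spectral sparsification; see Kapralov et al. (2017). Bounding a smallest singular value through the distance from one row to the span of the others is standard (Rudelson and Vershynin (2008)). Subjects with nearly singular designs are central in Graham and Powell (2012), where they slow the estimation of mean coefficients. In our problem these subjects are the most informative ones.

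Section 2 gives the finite-sample threshold and the lower bound. Section 3 constructs a procedure that attains it, and Section 4 allows many candidates. Section 5 contains examples and Section 6 gives concluding remarks. Proofs are in the Appendix.

## 2. The Selection Threshold and a Lower Bound

Let $n,q\ge2$, and let the subjects be independent and identically distributed. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\preceq$ for the positive semi-definite order, and $e_l$ for the $l$th coordinate vector. For a constant $\kappa\ge3$, we assume the following.

**(C1)** The first column of $Z_i$ consists of ones. The remaining $n\times(q-1)$ block has a density $\pi$ with
$$\kappa^{-1}I(\|z\|\le\kappa^{-1})\le\pi(z)\le\kappa\exp(-\|z\|/\kappa).$$

**(C2)** Given $(X_i,Z_i)$, the vector $\xi_i=(\gamma_i^T,\varepsilon_i^T)^T$ has mean zero and covariance matrix $\Theta=\mathrm{diag}(\Sigma,\sigma_\varepsilon^2I_n)$. For every $v$, $E\{(v^T\xi_i)^4\mid X_i,Z_i\}\le\kappa(v^T\Theta v)^2$.

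Condition (C1) covers nondegenerate normal covariates, including those in the simulations of Ahn, Zhang, and Lu (2012). We put no condition on $X_i$, and we allow $\sigma_\varepsilon=0$ as long as $\mu_n>0$. By *normal data* we mean that $\xi_i$ is conditionally normal. The positive constants $c$ and $C$ may change from line to line, and depend only on $(n,p,q,\kappa)$.

For $t>0$, put $g_j=\mu_j+t$ and

$$J(t)=\frac{t^2\{1+\frac12\log(g_{n+3}/g_{n+4})\}}{(g_n\,g_{n+1}\,g_{n+2}\,g_{n+3})^{1/2}}.\tag{2.1}$$

With $x=g_{n+3}/g_{n+4}$, this is the product of $x^{-1/2}(1+\frac12\log x)$ and the factors $(t/g_j)^{1/2}$ for $j=n,n+1,n+2,n+4$. All five factors are nondecreasing in $t$. It follows that $J$ increases strictly from 0 to 1, and that

$$J(\mu_n)\ge\frac14,\qquad \frac{J(t)}{J(t')}\ge\Big(\frac{t}{2t'}\Big)^{1/2}\quad(0<t'\le t\le\mu_n).\tag{2.2}$$

Also, $J(t)/t^2$ is nonincreasing. For real $M>1$, define $\nu_M$ by

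$$MJ(\nu_M)=1.\tag{2.3}$$

The threshold is $\nu_m$. For fixed parameters with $\sigma_\varepsilon>0$, its ratio to (1.2) tends to one.

The number four has an informal explanation. A contrast of $n$ responses can eliminate $n-1$ principal components of $\gamma_i$. Its remaining variance behaves like $\sum_{j\ge n}\mu_jw_j^2$, where $w$ has a density. The information about an additional variance is the inverse square of this quantity, and $\|w\|^{-4}$ fails to be integrable at zero exactly in dimensions up to four. The next lemma makes one direction precise.

**Lemma 1.** *Assume* (C1) *and $0<t\le\mu_n$. Let $V_0=Z_i\Sigma Z_i^T+\sigma_\varepsilon^2I_n$, and let $z$ be zero or a specified column of $Z_i$. Then the Kullback–Leibler divergence satisfies*
$$E\,\mathrm{KL}\{N(0,V_0+tzz^T)\,\|\,N(0,V_0+tI_n)\}\le CJ(t).$$

**Theorem 1** (Lower Bound)**.** *Assume* (C1)*, normal data, and $m\ge4$. Fix any $(\beta,\Sigma,\sigma_\varepsilon)$ with $\mu_n>0$ and $\sigma_{ll}=0$. Let $P_t$ be the law of the data when $\Sigma$ is replaced by $\Sigma+te_le_l^T$. For $0<t\le\nu_m$, every selection rule $\widehat{\mathcal A}$ satisfies*
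$$P_0(l\in\widehat{\mathcal A})+P_t(l\notin\widehat{\mathcal A})\ge1-C(t/\nu_m)^{1/4}.$$

The rule may know both distributions completely. The perturbation changes each $\mu_j+\nu_m$ by a factor of at most two, so by (2.2) the thresholds under $P_0$ and $P_t$ have the same order.

For comparison, let $Z_{ij}^T$ and $X_{ij}^T$ be the $j$th rows of $Z_i$ and $X_i$. With $\beta$ known, the initial estimator $\widetilde\Sigma$ of Ahn, Zhang, and Lu (2012) minimizes
$$\sum_i\sum_{j<k}\{(Y_{ij}-X_{ij}^T\beta)(Y_{ik}-X_{ik}^T\beta)-Z_{ij}^TSZ_{ik}\}^2$$
over symmetric matrices $S$.

**Proposition 1.** *Assume* (C1)*, normal data, and fixed parameters. For every $l$, $m^{1/2}(\widetilde\sigma_{ll}-\sigma_{ll})$ converges in distribution to a centered normal law with standard deviation at least $c\mu_1$.*

## 3. Selection by Reweighted Moments and Thresholding

### 3.1. Weighted moment estimator

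Let $\mathcal D$ be the space of matrices $\Delta=\mathrm{diag}(S,\delta I_n)$, with $S$ symmetric and $q\times q$. Put $V_i(\Delta)=Z_iSZ_i^T+\delta I_n$. For a positive definite $G\in\mathcal D$, let $W_i=V_i(G)^{-1}$, and let $R_i$ be the residuals from the generalized least squares fit of $\beta$ with weights $W_i$. Define

$$T(G)=\mathop{\mathrm{argmin}}_{\Delta\in\mathcal D}\sum_{i=1}^m\big\|W_i^{1/2}\{R_iR_i^T-V_i(\Delta)\}W_i^{1/2}\big\|^2.\tag{3.1}$$

Good weights must be accurate in the directions where $\Theta$ is small. An unweighted pilot estimate need not be, since its error is driven by $\mu_1$. We therefore approach these directions gradually.

### 3.2. Algorithm and tuning

Fix $K\ge1$.

*Step 1* (initialize): Set $\widehat\Theta_0=0$. Let $t_0$ be the ordinary least squares residual sum of squares, rounded up to an integer power of two.

*Step 2* (reweight): For $h=1,2,\ldots$, set $t_h=t_{h-1}/2$ and $\widehat\Theta_h=T(\widehat\Theta_{h-1}+t_hI)$. Let $\widehat J_h$ be (2.1) evaluated at $\widehat\Theta_h$ and $t_h$. Stop at the first $h$ with $m\widehat J_h\le K$.

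*Step 3* (threshold): Let $\widehat\Sigma$ be the first block of the final $\widehat\Theta_h$, and put $\widehat\nu=t_h$. Select $\widehat{\mathcal A}=\{l:\widehat\sigma_{ll}>\widehat\nu\}$.

If a step is undefined, the procedure returns the empty set. Each iteration solves two linear least squares problems.

### 3.3. Theoretical properties

Put $G_t=\Theta+tI$, and define
$$\|\Delta\|_t=\|G_t^{-1/2}\Delta G_t^{-1/2}\|,\qquad U_i(\Delta)=V_i(G_t)^{-1/2}V_i(\Delta)V_i(G_t)^{-1/2}.$$
The next lemma shows that information of order $J(t)$ is available in every direction of the parameter space. This is why unknown nuisance parameters do not raise the threshold.

**Lemma 2.** *Under* (C1)*, for all $t>0$ and $\Delta\in\mathcal D$,*
$$\|U_i(\Delta)\|\le\|\Delta\|_t\quad\text{and}\quad E\|U_i(\Delta)\|^2\ge cJ(t)\|\Delta\|_t^2.$$

**Lemma 3.** *Assume* (C1) *and* (C2)*, and let $d=\dim\mathcal D$. For $t>0$ and $0<\epsilon\le1$, with probability at least $1-C\epsilon^{-1}\{mJ(t)\}^{-1/2}$,*
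$$\|T(G)-\Theta\|_t\le\epsilon\quad\text{for all }G\in\mathcal D\text{ with }\|G-G_t\|_t\le1/(4d).$$

**Theorem 2** (Relative Accuracy and Selection)**.** *Assume* (C1)*,* (C2)*, and $\mu_n>0$. Let $1\le K\le m/8$ and $0<\epsilon\le1/4$. With probability at least*
$$1-\frac C\epsilon\Big\{\frac1{K^{1/2}}+\frac{\log(m\mu_1/\mu_n)}{m^{1/2}}\Big\},\tag{3.2}$$
*the algorithm stops and the following hold.*

(a) *Threshold: $\widehat\nu\le8K^2\nu_m$.*

(b) *Accuracy: $-\epsilon(\Sigma+\widehat\nu I)\preceq\widehat\Sigma-\Sigma\preceq\epsilon(\Sigma+\widehat\nu I)$.*

(c) *Selection: $\widehat{\mathcal A}$ contains no $l$ with $\sigma_{ll}=0$, and contains every $l$ with $\sigma_{ll}\ge16K^2\nu_m$.*

The parameters may depend on $m$. If $\log(\mu_1/\mu_n)=o(m^{1/2})$, then any prescribed error probability is achieved for large $m$ with a constant $K$. Theorems 1 and 2 therefore match up to a constant factor, and knowledge of normality does not improve the order of the threshold.

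Ahn, Zhang, and Lu (2012, Section 3.3) asked whether their data-driven thresholds have the order that the theory requires. We do not settle this for their BIC. Theorem 2 gives a different data-driven threshold for which the question has a positive answer, with the optimal order.

## 4. Many Candidate Random Effects

Now let $q$ be arbitrary, and suppose that $\mathcal A=\{l:\sigma_{ll}>0\}$ has at most $s$ elements. We replace (C1) by the following condition.

**(C1′)** Condition (C1) holds, with the same $\kappa$, for every submatrix of $Z_i$ formed by the first column and between 1 and $2s$ others.

This holds for all $q$ if the covariate rows are independent centered normal vectors with a fixed AR(1) correlation. In this section, constants depend only on $(n,p,s,\kappa)$.

**Theorem 3** (Sparse Selection)**.** *Assume* (C1′) *and $\mu_n>0$, and let $M=m/\log q$.*

(a) *There is a rule, depending only on $(n,p,s,\kappa)$, with the following property. Suppose that* (C2) *holds, $|\mathcal A|\le s$, $M\ge C$, and $\log(\mu_1/\mu_n)\le cM^{1/2}$. If $\sigma_{ll}\ge C\nu_M$ for all $l\in\mathcal A$, then the rule returns $\mathcal A$ with probability at least $1-1/q$.*

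(b) *Suppose that the data are normal, $|\mathcal A|\le s-1$, $q\ge\max(2s,32)$, $M\ge4$, and $0<t\le c\nu_M$. For every rule there is an $l\notin\mathcal A$ such that, under $\Sigma+te_le_l^T$, the rule returns $\mathcal A\cup\{l\}$ with probability at most $1/2$.*

## 5. Examples

The following are calculations from (2.3). In each case $q$ is large enough to leave an unimportant effect.

**Example 1.** (Flat Spectrum) Let $\Sigma$ have rank $n-1+k$, with all nonzero eigenvalues of order one, and let $\sigma_\varepsilon\le1$. Table 1 gives the order of $\nu_m$.

Table 1. The threshold in Example 1.

| $k$ | Order of $\nu_m$ | Order when $\sigma_\varepsilon=0$ |
|---|---|---|
| $\le0$ | $\sigma_\varepsilon^2m^{-1/2}$ | excluded, as $\mu_n=0$ |
| 1 | $\max(\sigma_\varepsilon^{3/2}m^{-1/2},\ m^{-2})$ | $m^{-2}$ |
| 2 | $\max(\sigma_\varepsilon m^{-1/2},\ m^{-1})$ | $m^{-1}$ |
| 3 | $\max(\sigma_\varepsilon^{1/2}m^{-1/2},\ m^{-2/3})$ | $m^{-2/3}$ |
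| 4 | $[m\{1+\log\min(m,\sigma_\varepsilon^{-2})\}]^{-1/2}$ | $(m\log m)^{-1/2}$ |
| $\ge5$ | $m^{-1/2}$ | $m^{-1/2}$ |

For $k\ge1$, almost surely no contrast of a subject's responses removes the nuisance effects. Nevertheless, precise measurement improves the order of the threshold up to $k=4$. From rank $n+4$ onward, even error-free measurement does not.

**Example 2.** (Decaying Spectrum) Let $\mu_j=\theta^{j-1}$ for $j\le n+4$, where $0<\theta<1$ and $\sigma_\varepsilon>0$. As $m\to\infty$, the ratio of $\mu_1m^{-1/2}$ to $\nu_m$ tends to
$$\theta^{-(n+1/2)}\{1+\tfrac12\log(1/\theta)\}^{1/2}.$$
Replacing $\mu_1$ by $\mu_n$ accounts for the factor $\theta^{-(n-1)}$. The rest comes from giving more weight to subjects with nearly singular covariance matrices.

## 6. Discussion

Under (C1) and (C2), second moments suffice to reach the selection threshold of the normal model, once they are suitably weighted. The gain over the unweighted method is unbounded when the $\mu_j$ are widely spread, and is at most a constant when they are comparable.

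The results have several limits. We have not tracked how the constants grow with $n$, $q$, or $s$. Condition (C1) excludes discrete covariates, slopes on subject-level covariates, and polynomial time trends of degree two or more. The lower bound uses a weak effect that is uncorrelated with the others, so it does not rule out finding particular correlated effects below $\nu_m$. Finally, the restriction on $\log(\mu_1/\mu_n)$ comes from a union bound over iterations, and we do not know whether it is needed.

## Appendix

We drop the index $i$ when discussing one subject, and write $z_1^T,\ldots,z_n^T$ for the rows of $Z$. They lie in the hyperplane $\mathcal H=\{z:e_1^Tz=1\}$. We use the fact that $\mathrm{tr}(WDWD)$ is nondecreasing in $W\succeq0$ for symmetric $D$.

For $t\ge0$, put $a=\sigma_\varepsilon^2+t$. For positive $y\ge a$, define
$$r_j(y)=\min\{1,(y/g_j)^{1/2}\},\qquad F_t(y)=\prod_{j\ge n}r_j(y),$$
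with $r_j=1$ if $g_j=0$. The $r_j$ are nondecreasing in $j$ and equal one for $j>q$.

Let $t>0$. The function $F_t(y)/y^2$ is continuous and is piecewise a power of $y$. It equals $(g_n\cdots g_{n+3})^{-1/2}$ on $[g_{n+4},g_{n+3}]$. Its exponent is at least $1/2$ to the left of this interval, and lies in $[-2,-1/2]$ to the right. With $y_h=4^{-h}g_n$, it follows that

$$t^2\int_a^\infty\frac{F_t(y)}{y^3}\,dy\le CJ(t),\qquad t^2\sum_{h\ge0:\,y_h\ge a}\frac{F_t(y_h)}{y_h^2}\ge cJ(t).\tag{A.1}$$

For the second bound, use the $y_h$ in that interval and the smallest $y_h\ge g_{n+3}$.

**Proof of Lemma 1.** Let $\ell$ be the smallest eigenvalue of $V_0$. We first show that, for $t\ge0$ and positive $y\ge a$,

$$E\{\|Z\|^4I(\ell+t\le y)\}\le CF_t(y).\tag{A.2}$$

This is immediate if $n>q$, so assume $n\le q$. Multiply the rows of $Z$ by independent uniform variables on $[1,2]$. The resulting matrix $\bar Z$, with rows $\bar z_j^T$, has a density on $\mathbb R^{n\times q}$ bounded by $C\exp(-c\|\bar Z\|)$, and $\|Z\|\le\|\bar Z\|$.

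Suppose that $\ell+t\le y$ and $\|\bar Z\|\le R$, where $R\ge1$. Some unit vector $u$ satisfies $u^TZ\Sigma Z^Tu\le y$. Write $Z^Tu$ as a combination of the $\bar z_j$, and divide by the coefficient of largest absolute value. This gives an index $k$ and a vector
$$w=\bar z_k+\sum_{j\ne k}\alpha_j\bar z_j,\qquad|\alpha_j|\le1,\qquad w^T\Sigma w\le4ny.$$
Since $\|w\|\le CR$ and $g_j\le\lambda_j+y$, the coordinates of $w$ in an ordered eigenbasis of $\Sigma$ lie in the box $|w_j|\le CRr_j(y)$.

Fix $k$ and the other rows, and choose a subspace $H$ of dimension $n-1$ containing those rows. The projection of $\bar z_k$ on $H$ has length at most $R$. Its projection on $H^\perp$ lies in the projection of the box. The volume of the latter is at most the total volume of the faces of the box of dimension $q-n+1$, and hence at most $CR^{q-n+1}r_n(y)\cdots r_q(y)$. By Fubini's theorem, the matrices under consideration form a set of Lebesgue measure at most $CR^{nq}F_t(y)$. Summing over the shells $R-1<\|\bar Z\|\le R$ proves (A.2).

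Now let $0<t\le\mu_n$. By (A.2) at $t=0$, we have $\ell>0$ almost surely. Since $\ell+t\ge a$, (A.1) and (A.2) give

$$t^2E\{\|Z\|^4(\ell+t)^{-2}\}\le Ct^2\int_a^\infty F_t(y)y^{-3}dy\le CJ(t).\tag{A.3}$$

The divergence equals $\frac12\sum_j(\theta_j-1-\log\theta_j)$, where the $\theta_j$ are the eigenvalues of $(V_0+tI)^{-1}(V_0+tzz^T)$. They satisfy $|\theta_j-1|\le t\|Z\|^2/(\ell+t)$ and $\theta_j\ge\ell/(\ell+t)$. Treating $\theta_j\ge1/2$ and $\theta_j<1/2$ separately, we get
$$\theta_j-1-\log\theta_j\le C(\theta_j-1)^2+\log_+(t/\ell).$$
The first term is controlled by (A.3). The second vanishes if $t\le\sigma_\varepsilon^2$. Otherwise, use $F_0(y)\le(y/t)^{1/2}F_0(t)$ for $\sigma_\varepsilon^2<y\le t\le\mu_n$ to obtain
$$E\log_+(t/\ell)=\int_{\sigma_\varepsilon^2}^tP(\ell\le y)\frac{dy}y\le CF_0(t)\le CF_t(2t)\le Ct^2\int_{2t}^\infty\frac{F_t(y)}{y^3}dy.$$
Here $2t\ge a$, so (A.1) completes the proof. ∎

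**Proof of Theorem 1.** Let $Q$ be the law with the same covariate distribution under which the responses are conditionally independent and
$$Y_i\sim N\{X_i\beta,\ Z_i\Sigma Z_i^T+(\sigma_\varepsilon^2+t)I_n\}.$$
As $m\ge4$, (2.2) gives $\nu_m\le\mu_n$ and $mJ(t)\le(2t/\nu_m)^{1/2}$. By Lemma 1, both $\mathrm{KL}(P_0\|Q)$ and $\mathrm{KL}(P_t\|Q)$ are at most $C(t/\nu_m)^{1/2}$. Pinsker's inequality and the triangle inequality bound the total variation distance between $P_0$ and $P_t$ by $C(t/\nu_m)^{1/4}$. ∎

**Proof of Proposition 1.** By (C1), the form $E\sum_{j\ne k}(z_j^TSz_k)(z_j^TS'z_k)$ is an inner product on symmetric matrices, with norm equivalent to the Frobenius norm. Let $S^*$ represent the functional $S\mapsto S_{ll}$ in this inner product, so that $\|S^*\|\ge c$. Let $D$ be $ZS^*Z^T$ with its diagonal set to zero.

By the normal equations and the law of large numbers, $\widetilde\sigma_{ll}$ is asymptotically linear with influence function $(Y-X\beta)^TD(Y-X\beta)-\mathrm{tr}(DV_0)$. If $v$ is a leading unit eigenvector of $\Sigma$, the variance of this function is
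$$2E\,\mathrm{tr}(DV_0DV_0)\ge2\max\{\lambda_1^2E(v^TZ^TDZv)^2,\ \sigma_\varepsilon^4E\|D\|^2\}.$$
When every row of $Z$ equals $z^T$, we have $v^TZ^TDZv=n(n-1)(v^Tz)^2z^TS^*z$. This is a nonzero homogeneous polynomial, so it does not vanish identically on $\mathcal H$. The lower bound in (C1), with compactness in $v$ and $S^*/\|S^*\|$, shows that both expectations on the right are at least $c$. The central limit theorem gives the result. ∎

**Proof of Lemma 2.** The matrix $O=V(G_t)^{-1/2}[Z,\ I_n]G_t^{1/2}$ has orthonormal rows, and $U(\Delta)=OG_t^{-1/2}\Delta G_t^{-1/2}O^T$. This proves the first inequality.

For the second, write $\Delta=\mathrm{diag}(S,\delta I_n)$. We may assume $q\ge n$. Otherwise, append independent columns with uniform entries on $[-1,1]$, and extend $\Sigma$ and $S$ by zeros. This preserves $J(t)$, $\|\Delta\|_t$, and $V(\Delta)$. It enlarges $V(G_t)$, and so can only decrease $\|U(\Delta)\|$.

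*Contrasts in a prescribed subspace.* Let $L\subset\mathbb R^q$ have codimension $n-1$, and let the columns of $N$ be an orthonormal basis of $L^\perp$. Choose a constant $b>0$ such that the density of the rows on $\mathcal H^n$ is at least $1/\kappa$ whenever all $\|z_j-e_1\|\le2b$.

The function $\det(N^Tz_1,\ldots,N^Tz_{n-1})$ is multilinear and nonzero, and any ball in $\mathcal H$ spans $\mathbb R^q$. Its square therefore has a positive integral over the set where all $\|z_j-e_1\|\le b$. By compactness in $N$, this integral is at least $c$. As the determinant is bounded, its absolute value is at least $c$ on a subset of measure at least $c$.

Fix $(z_1,\ldots,z_{n-1})$ in this subset. Each $z_n\in\mathcal H$ has a unique representation
$$z_n=w+\sum_{j<n}\alpha_jz_j,\qquad w\in L,\qquad\alpha_1=1-e_1^Tw-\sum_{1<j<n}\alpha_j.$$
Put $\alpha=(\alpha_2,\ldots,\alpha_{n-1})$, which is absent if $n=2$. The map $(w,\alpha)\mapsto z_n$ is an affine bijection onto $\mathcal H$ that sends zero to $z_1$. It and its inverse have Lipschitz constants at most $C$.

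The contrast $u=(-\alpha_1,\ldots,-\alpha_{n-1},1)^T$ satisfies $Z^Tu=w$. Hence
$$\|U(\Delta)\|\ge\phi(w,\alpha):=\frac{\big|w^TSw+\delta\|u\|^2\big|}{w^T(\Sigma+tI)w+a\|u\|^2}.$$
The function $\phi$ does not depend on $z_1,\ldots,z_{n-1}$ or on $L$. Changing variables gives, for a small constant $\rho>0$ and every $L$,

$$E\|U(\Delta)\|^2\ge c\int_{\|\alpha\|\le\rho}\int_{w\in L,\ \|w\|\le\rho\sqrt q}\phi(w,\alpha)^2\,dw\,d\alpha.\tag{A.4}$$

*Choice of subspaces.* Express $w$ and $S$ in an ordered eigenbasis of $\Sigma$. Average (A.4) over
$$L_x=\{w:\ w_j=x_j(g_n/g_j)^{1/2}w_n\text{ for all }j<n\},$$
with $x$ uniform on $[-1,1]^{n-1}$. For each $y_h\ge a$, consider the points $w_j=\rho r_j(y_h)v_j$, where
$$v_n\in(1/2,1],\qquad v_j\in[-1,1]\ \ (j>n),\qquad v_j=x_jv_n\ \ (j<n).$$
These points lie in $L_x$. The sets for different $h$ are disjoint, because $r_n(y_h)=2^{-h}$. On the $h$th set, $dw\ge cF_t(y_h)\,dv_n\cdots dv_q$, and the denominator of $\phi$ is at most $Cy_h$.

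For fixed $\alpha$ and $h$, the numerator of $\phi$ is $|P(v)|$, where
$$P(v)=\rho^2\sum_{j,k}S_{jk}r_jr_kv_jv_k+\delta\|u\|^2$$
is a polynomial of degree at most two. When $x$ and $v_n,\ldots,v_q$ are uniform on their ranges, $v$ has a fixed absolutely continuous law on $[-1,1]^q$. By equivalence of norms, the mean of $P^2$ is at least $c\sup_{[-1,1]^q}P^2$.

Now $|P(0)|\ge|\delta|$, and $\|u\|\le C$ on the cube. Thus both $|\delta|$ and the supremum of the first term of $P$ in absolute value are at most $C\sup|P|$. The mean of $P^2$ is therefore at least
$$c\Big(\delta^2+\sum_{j,k}S_{jk}^2r_j^2r_k^2\Big)\ge ct^2\|\Delta\|_t^2,$$
where we used $a\ge t$ and $r_j^2\ge a/g_j\ge t/(\lambda_j+t)$. Summing over $h$ in (A.4) and applying (A.1) proves the lemma. ∎

**Proof of Lemma 3.** We may assume $mJ(t)\ge1$. Let $Q(\Delta)=\sum_i\|U_i(\Delta)\|^2$, and take a basis of $\mathcal D$ that is orthonormal for $EQ$. By Lemma 2, each basis element satisfies $\|U_i(\Delta)\|^2\le C/\{mJ(t)\}$. Each entry of the matrix of $Q$ in this basis thus has variance at most $C/\{mJ(t)\}$. By Chebyshev's inequality, except with probability $C/\{mJ(t)\}$,

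$$Q(\Delta)\ge\tfrac12EQ(\Delta)\ge cmJ(t)\|\Delta\|_t^2\quad\text{for all }\Delta\in\mathcal D.\tag{A.5}$$

Condition on covariates for which (A.5) holds. Then (3.1) has a unique minimizer. Let $\Delta_1,\ldots,\Delta_d$ be orthonormal for $Q$, and put
$$\zeta_i=V_i(G_t)^{-1/2}(Y_i-X_i\beta),\qquad\bar X_i=V_i(G_t)^{-1/2}X_i,\qquad M_i=U_i(G)^{-1}.$$
The $\zeta_i$ are independent and centered, with covariance matrices $U_i(\Theta)\preceq I$. By (C2), $E\|\zeta_i\|^4\le C$. Removing redundant columns and reparameterizing $\beta$ leaves the residuals unchanged, so we may assume $\sum_i\bar X_i^T\bar X_i=I$. Define
$$f_0(G)=\sum_i\bar X_i^TM_i\zeta_i,\qquad f_k(G)=\sum_i\mathrm{tr}\big[M_iU_i(\Delta_k)M_i\{\zeta_i\zeta_i^T-U_i(\Theta)\}\big]\quad(1\le k\le d).$$

Write $G=G_t+\sum_kx_kE_k$, where $E_1,\ldots,E_d$ are orthonormal for $\|\cdot\|_t$. For complex $x$ with all $|x_k|\le1/(2d)$, Lemma 2 gives $\|U_i(G)-I\|\le1/2$. Thus $M_i$ is holomorphic near this polydisc, and has operator norm at most 2 on it. By independence, $E\|f_k(G)\|^2\le C$ there for $0\le k\le d$.

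Cauchy's formula bounds the supremum of $\|f_k\|$ on the polydisc of radius $1/(4d)$ by $2^d$ times its average over the torus of radius $1/(2d)$. Consequently
$$H=\max_{0\le k\le d}\ \sup_{\|G-G_t\|_t\le1/(4d)}\|f_k(G)\|\quad\text{satisfies}\quad EH^2\le C.$$

Fix a real $G$ in this ball, so that $\frac23I\preceq M_i\preceq2I$. Its generalized least squares estimate obeys $\widehat\beta-\beta=(\sum_i\bar X_i^TM_i\bar X_i)^{-1}f_0(G)$. Hence $b_i=\bar X_i(\widehat\beta-\beta)$ satisfies $\sum_i\|b_i\|^2\le CH^2$. For $\Delta=T(G)-\Theta$, the normal equations give
$$\sum_i\mathrm{tr}\{M_iU_i(\Delta)M_iU_i(\Delta)\}=\sum_i\mathrm{tr}\big[M_iU_i(\Delta)M_i\{(\zeta_i-b_i)(\zeta_i-b_i)^T-U_i(\Theta)\}\big].$$
The left side is at least $4Q(\Delta)/9$. On the right, expand $\Delta$ in the $\Delta_k$, and use $\|U_i(\Delta_k)\|\le1$ and the Cauchy–Schwarz inequality. This gives the upper bound
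$$CQ(\Delta)^{1/2}(H+HB+H^2),\qquad B^2=\sum_{i,k}\|U_i(\Delta_k)\|^2\|\zeta_i\|^2.$$
Since $EB^2\le C$, we obtain $E\sup_GQ\{T(G)-\Theta\}^{1/2}\le C$. Markov's inequality and (A.5) finish the proof. ∎

**Proof of Theorem 2.** By enlarging $C$, we may assume that $\epsilon\le1/(8d)$, that $\epsilon$ is smaller than any required constant, and that $\epsilon m^{1/2}$ is large.

The variables $\|Y_i-X_i\beta\|^2$ have means between $c\mu_1$ and $C\mu_1$, and second moments at most $C\mu_1^2$. Fitting $\beta$ subtracts from their sum the squared norm of a projection of rank at most $p$. The expectation of this term is at most $C\mu_1E\max_i\|Z_i\|^2\le C\mu_1m^{1/2}$. Hence $cm\mu_1\le t_0\le Cm\mu_1$, except with probability $Cm^{-1/2}$. On this event, $t_0\ge\mu_n$ and $\|\widehat\Theta_0-\Theta\|_{t_0}\le C/m\le\epsilon$.

Let $\mathcal T$ be the nonrandom finite set of integer powers of two with $t\le Cm\mu_1$ and $mJ(t)\ge K/8$. Splitting at $\mu_n$ and using (2.2), we get
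$$\sum_{t\in\mathcal T}\{mJ(t)\}^{-1/2}\le CK^{-1/2}+Cm^{-1/2}\log(m\mu_1/\mu_n).$$
With probability at least (3.2), the bounds on $t_0$ hold, and so does the conclusion of Lemma 3 for every $t\in\mathcal T$. On this event we show by induction that, up to and including the stopping step,

$$\|\widehat\Theta_h-\Theta\|_{t_h}\le\epsilon.\tag{A.6}$$

By monotonicity of eigenvalues, (A.6) implies that each estimated $g_j$ is within $2\epsilon g_j$ of its true value. Hence $J(t_h)/2\le\widehat J_h\le2J(t_h)$.

If the algorithm continues, then $mJ(t_h)>K/2$. This also holds at $h=0$, by (2.2). Since $J(t/2)\ge J(t)/4$, we have $t_{h+1}\in\mathcal T$. Moreover, $G_{t_h}\preceq2G_{t_{h+1}}$ gives
$$\|(\widehat\Theta_h+t_{h+1}I)-G_{t_{h+1}}\|_{t_{h+1}}\le2\epsilon\le1/(4d).$$
Lemma 3 now yields (A.6) at $h+1$. As $\mathcal T$ is finite, the algorithm stops.

At the stopping step, $mJ(\widehat\nu)\le2K\le m/4$. Thus $\widehat\nu\le\mu_n$, and (2.2) gives (a). Part (b) follows from (A.6), and implies $|\widehat\sigma_{ll}-\sigma_{ll}|\le(\sigma_{ll}+\widehat\nu)/4$. Hence $\widehat\sigma_{ll}\le\widehat\nu/4$ if $\sigma_{ll}=0$, and $\widehat\sigma_{ll}\ge5\widehat\nu/4$ if $\sigma_{ll}\ge2\widehat\nu$. Together with (a), this proves (c). ∎

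**Proof of Theorem 3.** (a) Call a set $\mathcal B$ of columns admissible if $1\in\mathcal B$ and $2\le|\mathcal B|\le2s+1$. There are at most $q^{2s}$ such sets. If $\mathcal B\supseteq\mathcal A$, the corresponding submodel satisfies (C1) and (C2), and has the same $\mu_j$ as the full model.

Form $b=\lceil8(2s+1)\log q\rceil$ disjoint groups of $m'=\lfloor m/b\rfloor$ subjects. Then $cM\le m'\le M$, so $\nu_{m'}\le C\nu_M$ by (2.2). Run the algorithm on each group and each admissible submodel, with $K$ a large constant. For suitable constants in the hypotheses, Theorem 2 shows that each run with $\mathcal B\supseteq\mathcal A$ returns $\mathcal A$ with probability at least $3/4$.

Let $\widehat{\mathcal A}(\mathcal B)$ be the most frequent output for $\mathcal B$. By Hoeffding's inequality, it equals $\mathcal A$ for all admissible $\mathcal B\supseteq\mathcal A$, except with probability $q^{2s}e^{-b/8}\le1/q$.

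The rule returns a set $\mathcal S$ with $|\mathcal S|\le s$ such that $\widehat{\mathcal A}(\mathcal B)=\mathcal S$ for every admissible $\mathcal B\supseteq\mathcal S$, if there is one. On the event above, $\mathcal A$ qualifies. Any qualifying $\mathcal S$ lies with $\mathcal A$ in a common admissible set, and therefore equals $\mathcal A$.

(b) There are at least $q/2$ choices of $l\notin\mathcal A$. For each, apply Lemma 1 to an admissible submodel containing $\mathcal A\cup\{l\}$. The law $Q$ in the proof of Theorem 1 does not depend on $l$, and the divergence of each alternative from $Q$ is at most
$$CmJ(t)\le C(t/\nu_M)^{1/2}\log q.$$
By Fano's inequality, the average probability of correct selection is at most
$$\frac{C(t/\nu_M)^{1/2}\log q+\log2}{\log(q/2)}.$$
This is at most $1/2$ when $q\ge32$ and $t/\nu_M$ is small enough. ∎
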